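# Rare but Indispensable: An Exponential Hierarchy for Nested Branching in Linear Inequalities over Integers

Claude

*Autonomous unpublished manuscript*

**Abstract** Simplex-based solvers for linear inequalities over integers combine cuts with branching, and it is natural to hope that a better choice of cuts could replace some of the branching. We prove that every level of branching can be indispensable. For each fixed $r\ge 1$, we construct infeasible systems in $N$ integer variables that have a branch-and-cut refutation with at most $N$ nodes and branchings nested $r$ deep. Every refutation that is nested less deeply has $2^{\Omega(N)}$ nodes. The lower bound allows arbitrary split disjunctions and split cuts, with no limit on coefficients, whereas the short refutation uses only disjunctions on single variables. Equivalently, a solver that may keep $r+1$ subproblems open can be exponentially faster than every solver that keeps at most $r$. Our systems contain variables with exponentially large domains, and our model does not include clause learning.

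## 1 Introduction

To show that a system $A\mathbf{x}\le\mathbf{b}$ has no integer solution, a Simplex-based solver repeatedly takes one of two steps. It may *cut*, adding an inequality that all integer solutions satisfy. It may also *branch*, replacing the current problem by two subproblems. For bounded systems, cuts alone are complete [3], so branching affects only efficiency.

In the Cuts-from-Proofs algorithm of Dillig, Dillig, and Aiken [1], the two steps have a common form. The algorithm branches around a hyperplane containing no integer points. When one of the resulting LP-relaxations is empty, this step is really a cut. Its authors report that more than 99% of their proofs of unsatisfiability behave in this way, so that *true* branching comes almost entirely from conventional branch-and-bound steps [1, Section 4.1].

This observation raises the question of how much true branching is needed. Even if it cannot be eliminated, it might be possible to flatten it. A solver could make an assumption, refute it using cuts, record its negation, and continue. A stronger solver could allow assumptions within assumptions, up to a fixed depth. Such solvers would need only a bounded number of open subproblems, and their certificates would have a simple form.

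We show that no fixed depth suffices, and that the loss of a single level can be exponentially costly. We measure depth by the *nesting number* of a refutation (Definition 3). Pure cutting plane proofs have nesting number 0.

**Theorem 1** *For all integers $r\ge1$ and $n\ge4r$, there is an explicit bounded system $P_{r,n}$ in $N=\Theta(r4^rn)$ integer variables, with coefficients of $O(n)$ bits, such that:*

1. *$P_{r,n}$ has a branch-and-cut refutation with at most $N$ nodes, exactly $2^r-1$ branchings, and nesting number $r$. Each of its branchings and cuts comes from a disjunction on a single variable.*
2. *Every branch-and-cut refutation of $P_{r,n}$ with nesting number less than $r$ has more than $2^{n/(2r)-3}$ nodes, even if it uses arbitrary splits and arbitrary split cuts.*

In particular, every refutation with fewer than $2^r-1$ branchings is exponentially large. As $n$ grows, branchings form a vanishing fraction of the steps of the short refutation, yet their number cannot be reduced even by one.

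To see where the difficulty comes from, consider two wires that initially hold $0$ and $t$. Suppose they pass through $n$ stages, each of which swaps them or leaves them alone according to some binary variables. If we know that $t\le0$, a few cuts per stage show that both wires remain nonpositive. If the sign of $t$ is unknown, the corresponding invariant is that both wires are at most $\max(0,t)$. This condition is not convex, so cuts cannot record it. We arrange such devices so that the signs of $r$ variables must be known simultaneously.

This paper makes the following contributions:

- We prove that the nesting number gives a hierarchy of branch-and-cut proofs with an exponential gap between every two consecutive levels.
- We show that linear-size refutations can require nesting number $\Omega(\log N)$, which is optimal up to a constant factor.
- We deduce exponential lower bounds, on the same easily refuted systems, for cuts certified by shallowly nested subproofs. These include multi-branch split cuts.
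- We give a direct lower bound technique, based on families of fractional points that can be divided along any integer linear form at an integer threshold.

## 2 Technical Background

### 2.1 Splits, Cuts, and Refutations

All polyhedra are rational, and all variables are required to be integers. An *integer form* is a linear function with integer coefficients.

**Definition 1 (Split, Split Cut)** A *split* is a disjunction $g\le\kappa\ \vee\ g\ge\kappa+1$, where $g$ is an integer form and $\kappa\in\mathbb Z$. A *split cut* for a polyhedron $Q$ is a rational inequality that, for some split, is valid for both $Q\cap\{g\le\kappa\}$ and $Q\cap\{g\ge\kappa+1\}$.

Split cuts [2] include Chvátal–Gomory cuts, Gomory mixed-integer cuts, and lift-and-project cuts.

**Definition 2 (Refutation)** A *branch-and-cut refutation* of $P$ is a finite rooted tree whose nodes are labeled by polyhedra, with $P$ at the root. A node labeled $Q$ is one of the following:

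- a *leaf*, in which case $Q$ is empty;
- a *cut node*, whose only child is labeled by the intersection of $Q$ with a split cut for $Q$;
- a *branching*, whose two children are labeled by the intersections of $Q$ with the two sides of a split.

We do not require a step to exclude the current LP solution, and we charge nothing for finding it.

*Example 1* Any run of Cuts-from-Proofs that reports unsatisfiability yields a refutation. If one side of a split is empty, the inequality on the other side is a split cut. Hence only the true branchings of the run, in which both sides are LP-feasible, need to be represented as branchings.

### 2.2 The Nesting Number

**Definition 3 (Nesting Number)** A leaf has nesting number 0, and a cut node has the nesting number of its child. A branching whose children have nesting numbers $d_1$ and $d_2$ has nesting number $\max(d_1,d_2)$ if $d_1\ne d_2$, and $d_1+1$ otherwise. The nesting number of a refutation is that of its root.

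This is the classical Strahler or Ershov number [4]. To interpret it, process a refutation in any order that handles each node after its parent. Call a node *open* if it has been created but not yet processed. The following facts are standard.

**Lemma 1** *A refutation with nesting number $d$ has at least $2^d-1$ branchings. The least possible peak number of open nodes, over all processing orders, is $d+1$.*

*Proof* We use induction on the tree. The first claim is immediate. Completing the child with the smaller nesting number first keeps the peak at most $d+1$. For the lower bound, the only case not covered directly by induction is that both children have nesting number $d-1$. Each of their subtrees has at least $d$ open nodes at some time. The first time this happens in either subtree, the other is unfinished and contributes another open node. ∎

An open node may store any number of inequalities.

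### 2.3 Inner Products

For $z=(a,b)\in\{0,1\}^n\times\{0,1\}^n$, the *parity* of $z$ is $\sum_i a_ib_i \bmod 2$. We use a well-known consequence of Lindsey's lemma.

**Lemma 2** *If $A,B\subseteq\{0,1\}^n$ and $|A||B|>2^n$, then $A\times B$ contains elements of both parities.*

*Proof* The matrix with entries $(-1)^{a\cdot b}$ has orthogonal rows of length $2^{n/2}$. Its sum over $A\times B$ therefore has absolute value at most $\sqrt{2^n|A||B|}$, which is less than $|A||B|$. ∎

## 3 The Systems

Fix $r\ge1$ and $n\ge4r$, and let $W=8^n$.

### 3.1 Switches

**Definition 4 (Switch)** A *switch* has *control variables* $a_1,\dots,a_n,b_1,\dots,b_n$ and *wires* $p_0,\dots,p_n,q_0,\dots,q_n$. For $1\le i\le n$, its constraints are
$$
\begin{aligned}
0\le a_i,b_i&\le1, & p_i+q_i&=p_{i-1}+q_{i-1},\\
|p_i-p_{i-1}|&\le W\min(a_i,b_i), & |p_i-q_{i-1}|&\le W(2-a_i-b_i).
\end{aligned}\tag{1}
$$
We call $p_0$ its *input 0*, $q_0$ its *input 1*, and $p_n$ its *output*.

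Each condition in (1) abbreviates a constant number of linear inequalities. A *setting* is a binary assignment $z=(a,b)$ to the control variables. Under a setting, stage $i$ swaps the two wires if $a_ib_i=1$ and copies them otherwise. Thus a setting of parity $\varepsilon$ outputs input $\varepsilon$.

Let $\omega_\varepsilon(z)$ be the vector of wire values under $z$ when input $\varepsilon$ is 1 and the other input is 0. For real inputs $\alpha_0,\alpha_1$, the wire vector is $\alpha_0\omega_0(z)+\alpha_1\omega_1(z)$. It satisfies (1) whenever $|\alpha_0-\alpha_1|\le W$. Since swapping equal values has no effect,
$$
\omega_0(z)+\omega_1(z)=\mathbf 1\qquad\text{for every setting }z.\tag{2}
$$

### 3.2 Networks

The system $P_{r,n}$ has variables $t_1,\dots,t_r\in[-W,W]$ and one *network* for each $\sigma\in\{-1,1\}^r$. Different networks share only the variables $t_j$. Network $\sigma$ is a complete binary tree whose positions are addressed by the binary strings of length at most $r+1$.

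- Each address of length $r+1$ holds a *source*, consisting of $r$ switches called *gates*. The $j$-th of these is a *gate of $t_j$*. Its input 0 equals $0$, and its input 1 equals $\sigma_jt_j$. The output of the source is the sum of the outputs of its gates.
- Each address $u$ of length at most $r$ holds a switch called a *selector*. Its input $\varepsilon$ equals the output at address $u\varepsilon$.
- The output of the root selector equals 1.

We call the equations in the first two items the *linking equations*. There are $\Gamma=2^r\big((r+1)2^{r+1}-1\big)$ switches, and hence $N=r+(4n+2)\Gamma$ variables. The bounds on $t$, the linking equations, and (1) bound every variable. We also write $P_{r,n}$ for the polytope of real solutions.

A gate is *open* if its setting has parity 1, and *closed* otherwise. In an integer solution, network $\sigma$ would output the sum of some of the numbers $\sigma_jt_j$. For some $\sigma$, none of these numbers is positive, so there is no integer solution.

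### 3.3 A Short Refutation

*Proof of Theorem 1(1)* Branch successively on $t_j\le0\vee t_j\ge1$ for $j=1,\dots,r$. In each of the $2^r$ resulting subproblems, let $\sigma$ be the sign vector for which all the inequalities $\sigma_jt_j\le0$ hold.

Process the switches of network $\sigma$ from the gates up to the root. When a switch is reached, the current polyhedron implies that both its inputs are nonpositive. Given $p_{i-1},q_{i-1}\le0$, we derive $p_i\le0$ in two steps.

1. The inequality $p_i\le W(1-a_i)$ is a split cut for $b_i\le0\vee b_i\ge1$. On the first side, $p_i=p_{i-1}\le0$. On the second, $p_i\le q_{i-1}+W(1-a_i)$.
2. The inequality $p_i\le0$ is then a split cut for $a_i\le0\vee a_i\ge1$. On the first side, $p_i=p_{i-1}$. On the second, the previous cut applies.

Because $p_i+q_i$ is conserved, the constraints (1) are symmetric in $p$ and $q$. Two more cuts therefore give $q_i\le0$. After $4n$ cuts per switch, the root output is nonpositive and the polyhedron is empty.

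The refutation has $2^r-1$ branchings, $4n\Gamma$ cut nodes, and $2^r$ leaves, for a total of at most $N$ nodes. Its nesting number is $r$. ∎

## 4 The Lower Bound

We follow a path through a supposed refutation while maintaining a family of points, called witnesses, inside the current polyhedron. The central fact is Lemma 6. Given any integer form, it finds two subfamilies on opposite sides of an integer threshold. One subfamily is only slightly smaller than the original. The other gives up exactly one of the variables $t_j$. We use the second only when the nesting number drops.

Write a point as $(x,y)$, where $x$ consists of the control variables and $y$ consists of $t$ and all wires. Define
$$
s=2^{\lfloor (n-2)/(2r)\rfloor-1},\qquad \eta=\frac1{16s},\qquad K=2^{r+2},
$$
and, for $0\le k\le r$,
$$
m_k=\frac{2^n}{(2s)^k},\qquad \rho_k=2K(16s)^{r-k}.
$$
The numbers $s$, $m_k$, and $\rho_k$ are positive integers. Since $(2s)^r\le2^{n/2-1}$ and $n\ge4r$, we have
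$$
s\ge2^{n/(2r)-3},\qquad m_r\ge2^{n/2+1},\qquad 4\rho_0\le2^{3n/2+4}\le W.\tag{3}
$$

### 4.1 Pulses and Repairs

A *configuration* $x$ assigns a setting $x_\gamma$ to every switch $\gamma$. Let $L(x,t)$ be the vector $y$ obtained by propagating the values $t$ through the networks under $x$. It is linear in $t$ and satisfies the linking equations, although its root outputs need not be 1. A configuration *selects* a selector $w$ if every proper ancestor of $w$ is set to output the input coming from the side of $w$.

**Definition 5 (Pulse)** Let $e_j$ be the $j$-th unit vector. We call $L(x,e_j)$ a *pulse* if at most one gate of $t_j$ in the whole system is open under $x$, and every root output of $L(x,e_j)$ is 0.

Thus, in a pulse, at most one signal leaves a source, and some selector discards it. All entries of a pulse lie in $\{0,\pm1\}$. Adding a pulse to $y$ changes no root output. To make the root outputs equal to 1, we use a second kind of vector.

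**Definition 6 (Repair)** Suppose $x$ selects $w$, and let $z^0,z^1$ be settings of $w$ of parities 0 and 1. The corresponding *repair* is the vector in $y$-space that equals

- $\omega_1(z^1)-\omega_1(z^0)$ on the wires of $w$,
- $\omega_\varepsilon(x_v)$ on the wires of each proper ancestor $v$ of $w$, where $\varepsilon$ is the side of $w$ at $v$, and
- zero elsewhere.

In a repair, $w$ has two zero inputs and output 1, and this output travels to the root. A repair satisfies the linking equations. It can satisfy (1) at $w$ only if the control variables there are fractional.

### 4.2 States and Witnesses

A *box* is a set of configurations of the form $X=\prod_\gamma(A_\gamma\times B_\gamma)$, where $A_\gamma,B_\gamma\subseteq\{0,1\}^n$. We call these sets the *factors* of $X$.

**Definition 7 (State)** A *state* consists of:

- a *level* $k\in\{0,\dots,r\}$ and an *age* $i\in\{0,\dots,s\}$, where $i=0$ if $k=r$;
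- a set $J\subseteq\{1,\dots,r\}$ of size $r-k$ and an address $u$ of length $k$;
- an integer vector $c$ in $y$-space and a box $X$.

The *live* switches are the gates of $t_j$ for $j\in J$, together with the selectors at or below address $u$ in every network. The remaining switches are *frozen*. We require that:

1. each factor of a live switch has $m_k-im_{k+1}$ elements, and each factor of a frozen switch has one element;
2. every $x\in X$ selects $u$ in every network.

The *radius* of the state is $\rho=\rho_k-6i\rho_{k+1}$. At level $r$, the terms containing $i$ are omitted.

Every live factor has at least $m_r$ elements. By Lemma 2, each live switch therefore has settings of both parities in $X$.

**Definition 8 (Witness)** Given a state, make the following choices:

- a configuration $x\in X$;
- real numbers $\tau_j$ for $j\in J$, such that $\sum_j|\tau_j|\le\rho$ and $\tau_j=0$ unless $L(x,e_j)$ is a pulse;
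- in each network $\sigma$, a live selector $w_\sigma$ selected by $x$, and settings $z^0_\sigma,z^1_\sigma\in A_{w_\sigma}\times B_{w_\sigma}$ of parities 0 and 1.

Let $d_\sigma$ be the corresponding repairs. The resulting *witness* is the point $(\bar x,y)$, where
$$
y=c+\sum_{j\in J}\tau_jL(x,e_j)+\sum_\sigma d_\sigma,
$$
and $\bar x$ agrees with $x$ except that
$$
\bar x_{w_\sigma}=(1-2\eta)x_{w_\sigma}+\eta z^0_\sigma+\eta z^1_\sigma\qquad\text{for each }\sigma.
$$

Every state has a witness, since we may take $\tau=0$ and place every $w_\sigma$ at address $u$. The *initial state* has level and age 0, has $c=0$, and has the box of all configurations.

**Lemma 3** *Every witness of the initial state lies in $P_{r,n}$.*

*Proof* The linking equations hold by linearity. Every root output is 1, and $|t_j|\le\rho_0\le W$.

A switch other than the $w_\sigma$ has a binary setting, and its wires are those produced by that setting from its inputs. These inputs have absolute value at most $\rho_0+1$. By (3), the switch satisfies (1).

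At $w=w_\sigma$, let $\xi$ be the wire vector contributed by the pulses. The control variables and wires of $w$ equal
$$
(1-2\eta)\Big(x_w,\frac{\xi}{1-2\eta}\Big)+\eta\Big(z^1_\sigma,\frac{\omega_1(z^1_\sigma)}{\eta}\Big)+\eta\Big(z^0_\sigma,-\frac{\omega_1(z^0_\sigma)}{\eta}\Big).
$$
Each of these three points consists of a setting and a wire vector produced by that setting. In the first, the inputs differ by at most $2\rho_0/(1-2\eta)\le4\rho_0$. In the others, they differ by $16s\le\rho_0$. All three satisfy (1), and so does their convex combination. ∎

The next lemma shows that no single split excludes all witnesses of a state.

**Lemma 4** *For every state, every integer form $g$, and every $\kappa\in\mathbb Z$, some witness satisfies $g\le\kappa$ or $g\ge\kappa+1$.*

*Proof* Write $g=\pi\cdot x+\psi\cdot y$. Consider witnesses with $\tau=0$ and every $w_\sigma$ at address $u$. Their vector $y$ is integral. Once the settings $z^\varepsilon_\sigma$ are chosen, $y$ does not depend on $x$, because the proper ancestors of $u$ are frozen.

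The value $\pi\cdot x$ is a sum of integer contributions, one from each factor of $X$. Suppose first that its maximum and minimum on $X$ differ by at least 2. Keep the $z^\varepsilon_\sigma$ fixed, and change $x$ from minimizing every contribution to maximizing every contribution. This changes $g$ by at least $2(1-2\eta)>1$. One of the two witnesses satisfies the split.

Otherwise, at most one factor has a nonconstant contribution, and that contribution takes only two values. Restrict this factor, if it exists, to its more frequent value. Every live switch retains at least $m_r^2/2>2^n$ settings, and hence both parities. Choose $x$ and all the $z^\varepsilon_\sigma$ from the restricted box. Then $\pi\cdot\bar x=\pi\cdot x$, so $g$ is an integer at the resulting witness. ∎

### 4.3 Comparing Repairs

A state allows many different repairs. We now show that all repairs in a given network agree modulo a few pulses. Consequently, a linear form that distinguishes between repairs must also vary along some pulse.

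**Lemma 5** *Consider a state of level less than $r$. Let $Y\subseteq X$ be a box containing settings of both parities for each live switch. For each network $\sigma$, there is an integer vector $d_\sigma^*$ with the following property.*

*Every repair of network $\sigma$ allowed in Definition 8, given by $x,w,z^0,z^1$, equals $d_\sigma^*$ plus a signed sum of four pulses $L(\tilde x,e_j)$ with $j\in J$ and $\tilde x\in X$. In each of these configurations $\tilde x$, every setting is allowed by $Y$, or is the corresponding setting of $x$, or is $z^0$ or $z^1$ at $w$.*

*Proof* Fix $j\in J$, and let $v$ be a live selector of network $\sigma$. We construct a *feed* into input $\varepsilon$ of $v$ as follows. Put $t=\sigma_je_j$. Open the gate of $t_j$ in one source on side $\varepsilon$ of $v$, and close all other gates of $t_j$ in the system. Set the selectors strictly between that source and $v$ to pass its output upward. The feed is the vector consisting of $t$, the resulting wires of all gates, and the wires of these intermediate selectors. It is zero elsewhere.

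If $F$ is such a feed and $z$ has parity $1-\varepsilon$, then $z$ discards the incoming signal. Hence
$$
F+\omega_\varepsilon(z)\text{ is a pulse, up to sign,}\tag{4}
$$
where $\omega_\varepsilon(z)$ is placed on the wires of $v$. All settings not otherwise specified below are taken from $Y$.

Let $d$ be the given repair, and let $F$ be a feed into input 1 of $w$. By (4), $F+\omega_1(z^0)$ is a signed pulse. Adding it to $d$ produces a unit signal traveling from a source to the root. This signal passes through $u$, so the sum has the form
$$
F'+\omega_\varepsilon(z)+E.
$$
Here $F'$ is a feed into input $\varepsilon$ of $u$, and $z$ is a setting of $u$ of parity $\varepsilon$. We have $z=z^1$ if $w=u$, and $z=x_u$ otherwise. The vector $E$ consists of the wires of the proper ancestors of $u$. These selectors are frozen, so $E$ does not depend on the repair.

Fix settings $h^0,h^1$ of $u$ from $Y$, of parities 0 and 1, independently of the repair. Let $F''$ be a feed into input $1-\varepsilon$ of $u$. By (2), with all switch vectors placed at $u$,
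$$
\begin{aligned}
F'+\omega_\varepsilon(z)={}&\big[F'+\omega_\varepsilon(h^{1-\varepsilon})\big]-\big[F''+\omega_{1-\varepsilon}(z)\big]+\big[F''+\omega_{1-\varepsilon}(h^\varepsilon)\big]\\
&+\mathbf 1-\omega_0(h^1)-\omega_1(h^0).
\end{aligned}
$$
By (4), each bracket is a signed pulse. These three pulses and the one first added to $d$ use only the permitted settings. We may therefore take $d^*_\sigma=E+\mathbf 1-\omega_0(h^1)-\omega_1(h^0)$. ∎

### 4.4 Dividing a State

**Lemma 6 (Division)** *Let $S$ be a state of level $k<r$ and age $i<s$, and let $f$ be an integer form. There exist an integer $\Psi$, a state $S^-$ of level $k$ and age $i+1$, and a state $S^+$ of level $k+1$ and age 0, such that:*

1. *every witness of $S^-$ or $S^+$ is a witness of $S$;*
2. *$f\le\Psi$ at every witness of $S^-$;*
3. *$f\ge\Psi$ at every witness of $S^+$.*

*Proof* Write $f=\pi\cdot x+\psi\cdot y$. Let $\rho$ be the radius of $S$, and put $\rho'=\rho_{k+1}$ and $\Lambda=\rho-3\rho'$. Since $i<s$, we have $8s\rho'\le\Lambda\le16s\rho'$. Therefore
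$$
K\le\rho'/2\le\eta\Lambda\le\rho'.\tag{5}
$$

*The threshold.* For each live factor $A$, let $A^+$ consist of $m_{k+1}$ elements with the largest contributions to $\pi\cdot x$, breaking ties arbitrarily. Put $A^-=A\setminus A^+$. For a frozen factor, put $A^+=A^-=A$. Let $Y$ and $X^-$ be the boxes with factors $A^+$ and $A^-$, respectively.

Let $\theta_A$ be the least contribution of an element of $A^+$, and let $\theta=\sum_A\theta_A$. The *deficit* of an element of $A$ is $\theta_A$ minus its contribution if this is positive, and zero otherwise. The deficit $\delta$ of a setting or configuration is the sum of the deficits of its elements. Configurations in $Y$ have deficit zero.

By Lemma 2, we may apply Lemma 5 to $Y$ and obtain vectors $d^*_\sigma$. Define
$$
\Theta=\theta+\psi\cdot c+\sum_\sigma\psi\cdot d_\sigma^*,\qquad
G=\max\big(\Lambda\,|\psi\cdot L(x,e_j)|-\delta(x)\big).
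$$
The maximum is over all $x\in X$ and $j\in J$ for which $L(x,e_j)$ is a pulse. Some configuration in $Y$ closes all live gates, so $G\ge0$. Both $\Theta$ and $G$ are integers, and we set $\Psi=\Theta+G$. By definition, every pulse in this maximum satisfies
$$
|\psi\cdot L(x,e_j)|\le\frac{G+\delta(x)}{\Lambda}.\tag{6}
$$

*The state $S^-$.* Replace $X$ by $X^-$ and increase the age by one. The new radius is $\rho-6\rho'=\Lambda-3\rho'$. Every witness of $S^-$ is clearly a witness of $S$.

Consider such a witness, and put $\delta'=\sum_\sigma\big(\delta(z^0_\sigma)+\delta(z^1_\sigma)\big)$. The contribution of an element of $A^-$ is exactly $\theta_A$ minus its deficit. Hence
$$
\pi\cdot\bar x\le\theta-(1-2\eta)\delta(x)-\eta\delta'.
$$
Lemma 5 expresses $\sum_\sigma(d_\sigma-d^*_\sigma)$ as a signed sum of $4\cdot2^r=K$ pulses. Each comes from a configuration of deficit at most $\delta(x)+\delta'$. Applying (6) to these pulses and to the terms $\tau_jL(x,e_j)$ gives
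$$
f\le\Theta-(1-2\eta)\delta(x)-\eta\delta'+\frac{\Lambda-3\rho'+K}{\Lambda}\big(G+\delta(x)\big)+\frac K\Lambda\,\delta'.
$$
By (5), the first fraction is at most $1-2\eta$ and the second is at most $\eta$. Thus $f\le\Theta+G=\Psi$.

*The state $S^+$.* Let $x^*$ and $j^*$ attain $G$. Put $v=\pm L(x^*,e_{j^*})$, choosing the sign so that $\mu=\psi\cdot v\ge0$. Then
$$
G=\Lambda\mu-\delta(x^*).\tag{7}
$$
At most one gate of $t_{j^*}$ is open under $x^*$. Choose a child address $u'$ of $u$ below which, in every network, no such gate is open. The new state will have address $u'$ and index set $J\setminus\{j^*\}$. Observe that $v$ vanishes on every switch that will remain live.

On any switch where $v$ vanishes, we may replace the setting of $x^*$ by any setting allowed by $Y$. This leaves the pulse unchanged and does not increase the deficit, so $x^*$ remains a maximizer. Make this replacement on all switches that will remain live.

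We can also arrange that $x^*$ selects $u'$ in every network. If $v$ vanishes on the selector at $u$ in some network, choose a setting of the appropriate parity from $Y$. Otherwise, the signal enters that selector from its other child. The ancestors of $u$ pass its output to the root, and the root output of a pulse is zero. Hence the selector must already be set to output the input from $u'$.

Define $S^+$ by freezing the switches that cease to be live at their settings in $x^*$. Give the remaining live switches the factors $A^+$, and replace $c$ by
$$
c+(\rho-\rho')v=c+(\Lambda+2\rho')v.
$$
This is a state of level $k+1$, age 0, and radius $\rho'$. For each $x$ in its box, $L(x,e_{j^*})$ is a pulse equal to $\pm v$. Therefore each witness of $S^+$ is also a witness of $S$, with $|\tau_{j^*}|=\rho-\rho'$.

Consider a witness of $S^+$. Its configuration has deficit $\delta(x^*)$, and all three settings used at each $w_\sigma$ have deficit zero. Thus $\pi\cdot\bar x\ge\theta-\delta(x^*)$.

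Decompose its repairs by Lemma 5, applied to $S$ and $Y$. The resulting $K$ pulses, as well as those in the terms $\tau_jL(x,e_j)$, come from configurations of deficit at most $\delta(x^*)$. By (6) and (7), the value of $\psi$ on each is at most $\mu$ in absolute value. Consequently,
$$
f\ge\Theta-\delta(x^*)+(\Lambda+2\rho')\mu-(\rho'+K)\mu\ \ge\ \Theta+\Lambda\mu-\delta(x^*)=\Psi.\qquad∎
$$

### 4.5 Proof of the Lower Bound

*Proof of Theorem 1(2)* Suppose a refutation has at most $s$ nodes and nesting number less than $r$. We walk down from the root, maintaining a state $S$ with two properties:

- (i) every witness of $S$ belongs to the polyhedron at the current node;
- (ii) the nesting number of the current node is less than $r-k$, where $k$ is the level of $S$.

By Lemma 3, the initial state has these properties at the root. Property (ii) ensures that $k<r$. The walk takes fewer than $s$ steps, and each step will increase the age by at most one. Hence Lemma 6 always applies.

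Suppose the current node is a cut node. Scale its cut to the form $f\le\beta$, with $f$ an integer form, and apply Lemma 6. If $\Psi>\beta$, then every witness of $S^+$ lies in the current polyhedron and violates the cut. However, by Lemma 4, one of these witnesses satisfies the split from which the cut was derived. This is impossible, so $\Psi\le\beta$. We move to the child with state $S^-$, preserving (i) and (ii).

Suppose the current node is a branching. At least one child has a strictly smaller nesting number than the current node. Negating the form if necessary, write the split so that this child is $f\ge\kappa+1$ and the other is $f\le\kappa$. Apply Lemma 6.

- If $\Psi\le\kappa$, move to the child $f\le\kappa$ with state $S^-$. The level is unchanged, and the nesting number does not increase.
- Otherwise $\Psi\ge\kappa+1$, since $\Psi$ is an integer. Move to the child $f\ge\kappa+1$ with state $S^+$. The level increases by one, and the nesting number decreases.

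Both moves preserve (i) and (ii).

The walk ends at a leaf whose polyhedron contains a witness, a contradiction. By (3), every refutation with nesting number less than $r$ therefore has more than $2^{n/(2r)-3}$ nodes. ∎

## 5 Consequences

### 5.1 Time and Open Subproblems

Theorem 1 and Lemma 1 immediately give the following.

**Corollary 1** *The system $P_{r,n}$ can be refuted in at most $N$ steps with at most $r+1$ open subproblems. More than $2^{n/(2r)-3}$ steps are needed if at most $r$ subproblems are ever open, or if fewer than $2^r-1$ true branchings occur.*

The lower bound applies to Cuts-from-Proofs with any LP solver and any value of its coefficient bound $\alpha$.

That algorithm has no separate rule for split cuts, but the short refutation can also be expressed using branching alone. Each of its cuts has the form $f\le\kappa$ with integer data. Branch on $f\le\kappa\vee f\ge\kappa+1$, and refute the second side by the split that justified the cut. The result has $O(N)$ nodes, and its true branchings have nesting number at most $r+1$. We do not claim that the heuristics of [1] find this tree.

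**Corollary 2** *For infinitely many $N$, there is a system in $N$ integer variables that has a refutation with at most $N$ nodes, but for which every refutation with nesting number below $(\tfrac14-o(1))\log_2N$ has at least $2^{N^{1/2-o(1)}}$ nodes.*

*Proof* Take $n=4^r$ in Theorem 1, so that $N=\Theta(r16^r)$. ∎

By Lemma 1, a refutation with $N$ nodes has nesting number at most $\log_2(N+1)$. Thus the logarithmic threshold is optimal up to a constant factor.

### 5.2 Cuts Certified by Subproofs

Say that an inequality $f\le\kappa$ with integer data is *$d$-certified* for $Q$ if it is accompanied by a refutation of $Q\cap\{f\ge\kappa+1\}$ with nesting number at most $d$. A *$k$-branch split cut* [12] is a rational inequality valid on each of the $2^k$ parts of $Q$ determined by some $k$ splits.

**Corollary 3** *Suppose $P_{r,n}$ is made empty by a sequence of $d$-certified inequalities, where $0\le d\le r-2$. Then the number of inequalities plus the total number of nodes in their certificates exceeds $2^{n/(2r)-3}-1$. In particular, for $1\le k<r$, any refutation consisting of $k$-branch split cuts uses more than $2^{n/(2r)-k-4}$ cuts.*

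*Proof* Branch on each inequality in turn, attach its certificate to the violated side, and end with a leaf. The resulting refutation has nesting number at most $d+1<r$.

For a $k$-branch split cut, scale the coefficients to integers and round down the right-hand side. To certify it, branch on its first $k-1$ splits. In each subproblem, the last split justifies the cut $0\le-1$. This certificate has nesting number $k-1$ and $3\cdot2^{k-1}-1$ nodes. Thus $\ell$ cuts give a refutation with at most $\ell2^{k+1}$ nodes and nesting number at most $k$. ∎

### 5.3 Small Input Coefficients

**Corollary 4** *There is a system in $O(nN)$ integer variables, with all coefficients and right-hand sides in $\{0,\pm1,\pm2\}$, that satisfies both conclusions of Theorem 1.*

*Proof* For each control variable $a$, introduce variables for $2a,4a,\dots,Wa$, defined by doubling equations. Do the same starting from a variable fixed to 1. Use these variables to eliminate the number $W$ from the constraints.

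Every new variable is an affine function of the old variables with integer coefficients. Substitution therefore turns splits and split cuts for the new system into splits and split cuts for $P_{r,n}$. Conversely, every refutation of $P_{r,n}$ applies unchanged to the new system. ∎

## 6 Related Work

Trees of general splits form the Stabbing Planes proof system of Beame et al. [5]. Building on Dadush and Tiwari [6], Fleming et al. [7] translate such trees into Chvátal–Gomory proofs. Their translation has quasi-polynomial overhead when the coefficients and the diameter of the polytope are polynomially bounded. An exponential hierarchy is therefore impossible in that regime. Our systems have exponential diameter, including those of Corollary 4, and we make no claim about 0/1 programs.

The closest comparisons of branching with cutting are those of Basu, Conforti, Di Summa, and Jiang [8]. They show, for example, that branching can be exponentially stronger than cutting on general polytopes when both use only disjunctions on single variables. Such comparisons concern the bottom of the hierarchy. Theorem 1 separates every level from the next and allows arbitrary splits at the lower level.

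Exponential lower bounds for split cut proofs are due to Dash [9]. Gläser and Pfetsch [10] obtain subexponential lower bounds for general branching trees. Both results use interpolation and do not distinguish between nesting numbers. Bhardwaj and Narayanan [11] recently proved that the split rank of a pure integer program is polynomial in its encoding length. Hence even the case $r=1$ of our lower bound cannot follow from a bound on split rank.

Multi-branch split cuts were introduced by Li and Richard [12]. Dash et al. [13] study how many branches are needed to derive the inequalities of a mixed-integer hull. Corollary 3 instead concerns proof length in a setting where ordinary cuts are already complete. Accepting a cut after refuting its integer complement is the verification scheme of Dey and Pokutta [14].

The connection between Strahler numbers and space is familiar from tree-like resolution [15]. Length–space trade-offs for cutting planes, such as those of de Rezende et al. [16], count stored inequalities. Our measure counts subproblems and allows each to store arbitrarily many inequalities.

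Two ingredients of our proof have earlier sources. Keeping or discarding the highest-valued elements of each factor, together with Lemma 2, follows the lower bounds of Gröger and Turán [17] and Turán and Vatan [18] for linear decision trees and lists; see also [19]. Tracking fractional points that survive cuts is standard in rank lower bounds [2, 20]. Lemmas 5 and 6 combine these ideas in the presence of arbitrary forms involving both binary variables and variables with large domains.

## Conclusion

For general linear inequalities over integers, each additional level of nested branching can shorten branch-and-cut refutations exponentially. This remains true when the less deeply nested refutation may use every split and every split cut. Thus the rarity of true branching in a refutation does not imply that it can be removed or flattened efficiently. Whether a similar hierarchy holds for solvers that learn disjunctions of linear inequalities is not settled by our argument.
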